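# Adaptive Data-Driven Min-Max MPC without Probing: Regularity and Limit of the Control Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive data-driven min-max model predictive control (MPC) solves a semidefinite program (SDP) that depends on the current state and on a growing data set. We ask which control law it ends up applying when no probing signal is added. We assume that the input and state constraints are inactive and that the SDP is solved at every time step. We show that the SDP satisfies a Bellman equation with a convex action-value function. Consequently, the applied input is unique and Lipschitz in the state, with a sharp data-independent constant, and the control law converges for every admissible noise sequence. For i.i.d. noise with full support and a single input, almost surely the limit is linear or the plant is identified exactly. For such noise and tightened multipliers, the limit is almost surely linear for any number of inputs. Finally, we consider scalar plants with positive coefficients, exact multipliers, uniform noise, and sufficiently accurate offline data that avoid one exceptional direction. Here learning is all or nothing: the gain either never changes or converges almost surely to the optimal gain.

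## 1 Introduction

Robust controllers can be computed directly from noisy measurements by imposing a linear matrix inequality (LMI) on all systems that explain the data [3–5]. Xie, Berberich and Allgöwer [1] combine this approach with the min-max MPC of Kothare et al. [2]. Their adaptive scheme adds each closed-loop sample to an SDP and recomputes a state-feedback gain at the current state. They establish recursive feasibility and robust stability, and related schemes now cover time-varying and nonlinear systems [6,7]. These guarantees do not determine the feedback law that results from adaptation. In [1], conditions under which online data reduce the uncertainty are left open, and persistent excitation is suggested as a tool.

With sufficient excitation, set-membership estimates converge [8,9]. The scheme of [1], however, contains no probing signal. Classical adaptive control suggests that it will then learn only its own closed loop [10], which generally gives a suboptimal gain for quadratic costs [11,12]. The usual remedies are probing and optimism [13], whereas worst-case reasoning is known to favor such self-confirming outcomes [14]. Min-max MPC differs from certainty-equivalence control in two ways that matter here. Its control law can be nonlinear, and it reacts to changes in the size of the uncertainty set. We show that either effect can supply enough excitation to identify the plant.

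In this paper, we study the scheme with inactive constraints and without its final switch to a static gain. Our results are as follows.

1. The SDP is equivalent to a convex Bellman equation. The input is unique and Lipschitz in the state, and its squared change under new data is at most the decrease of the cost bound (Theorem 1).
2. The control law converges for every admissible noise sequence. For i.i.d. noise with full support, the plant is identified on the span of the graph of the limit law (Theorem 2).
3. For such noise and tightened multipliers, the limit law is linear and its cost bound is exact for the true plant (Theorem 3).
4. For scalar plants, exact multipliers and uniform noise, we give a local criterion that decides between a frozen gain and convergence to the optimal gain (Theorem 4).

Convexity and differentiability of value functions like ours are familiar from composite quadratic Lyapunov functions [15], and quadratic action-value functions are standard in linear quadratic learning. Regularity of the optimizer is a separate matter, since even strongly convex parametric programs can have non-Lipschitz solutions [16]. Our tightened multipliers are a weighted version of the Frobenius-norm noise description in [17]. To our knowledge, neither the regularity bounds nor the limit theorems below were known for LMI-based min-max MPC.

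Section 2 introduces the setting. Section 3 analyzes the control law for fixed data, and Section 4 analyzes its limit under adaptation. Section 5 gives two analytic examples for the original multipliers of [1], and Section 6 concludes.

*Notation:* We write $\|x\|_P^2=x^\top Px$ and $E_F=[I\ \ F^\top]^\top$, so that $E_Fx=(x,Fx)$. For $0\preceq P\prec cI$, let $\hat P=P+P(cI-P)^{-1}P$. Then
$$\|y\|_{\hat P}^2=\max_{\omega\in\mathbb R^n}\{\|y+\omega\|_P^2-c\|\omega\|^2\},$$
and $\hat P^{-1}=P^{-1}-c^{-1}I$ if $P\succ0$. We use three standard facts.

- *Finsler's lemma* [18]: if a symmetric matrix $H$ is negative definite on $\ker T^\top$, then $H-\lambda TT^\top\prec0$ for large $\lambda$.
- *S-lemma* [18]: if $q_0,q_1$ are quadratic forms, $q_1$ is positive somewhere, and $q_1\ge0$ implies $q_0\ge0$, then $q_0\ge\sigma q_1$ for some $\sigma\ge0$.
- *Lévy's Borel–Cantelli lemma* [19]: almost surely, adapted events occur infinitely often whenever their conditional probabilities given the past have infinite sum.

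## 2 Preliminaries

### 2.1 Problem Setup

We consider the system
$$x_{t+1}=\Theta_sz_t+\omega_t,\qquad z_t=(x_t,u_t)\in\mathbb R^{n+m},\tag{1}$$
where $\Theta_s=[A_s\ B_s]$ is unknown. The stage cost is $l(z)=\|z\|_S^2$ with $S=\operatorname{diag}(Q,R)\succ0$. At time $t$, the controller knows a fixed set of offline samples and the $t$ online samples collected so far. We denote samples by $(z_i,x_i^+)$.

**Assumption 1.** All offline and online noise vectors lie in $\Omega=\{\omega:\|\omega\|_G\le1\}$ for a known $G\succ0$. The offline regressors $z_i$ span $\mathbb R^{n+m}$.

The next assumption is used only where stated.

**Assumption 2.** The online noise is i.i.d., and its distribution has support $\Omega$.

### 2.2 Data-driven Parameterization

Let $\mathcal C_t$ be the set of all $\Theta$ with $x_i^+-\Theta z_i\in\Omega$ for every sample known at time $t$. These sets are compact, convex and decreasing, and they contain $\Theta_s$. Put $\mathcal C_\infty=\bigcap_t\mathcal C_t$.

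A symmetric matrix $\Pi$ is a *valid multiplier* for a set $\mathcal C$ if $[I\ \Theta]\Pi[I\ \Theta]^\top\succeq0$ for all $\Theta\in\mathcal C$. Define
$$\xi_i=(x_i^+,-z_i),\qquad \bar G=\operatorname{diag}(G^{-1},0),\qquad N_i=\bar G-\xi_i\xi_i^\top .$$
We consider three convex cones of valid multipliers for $\mathcal C_t$, each increasing in $t$.

- The *original multipliers* of [1,4,5] are $\sum_i\tau_iN_i$ with $\tau_i\ge0$.
- The *tightened multipliers* are
$$\Pi=\Big(\sum_i\tau_i-\operatorname{tr}(GY)\Big)\bar G-U,\qquad U=\sum_i\tau_i\xi_i\xi_i^\top-\operatorname{diag}(Y,0)\succeq0,\tag{2}$$
with $\tau_i\ge0$ and symmetric $Y\in\mathbb R^{n\times n}$.
- The *exact multipliers* are all valid multipliers.

To verify that (2) is valid, let $\Theta\in\mathcal C_t$ and $U_\Theta=[I\ \Theta]U[I\ \Theta]^\top\succeq0$. Then $U_\Theta\preceq\operatorname{tr}(GU_\Theta)G^{-1}$ and $\operatorname{tr}(GU_\Theta)\le\sum_i\tau_i-\operatorname{tr}(GY)$.

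The tightening costs one matrix variable and one LMI of fixed size. Setting $Y=0$ gives the original multipliers, and for $n=1$ the two cones coincide.

### 2.3 The Min-Max MPC Problem

Fix $c>0$ and a convex cone $\mathcal K$ of valid multipliers for a nonempty compact set $\mathcal C$. We call $(P,F)$ *feasible* if, for some $\Pi\in\mathcal K$,
$$W:=P-E_F^\top SE_F\succ0,\qquad \operatorname{diag}\big(c^{-1}I-P^{-1},\,E_FW^{-1}E_F^\top\big)+\Pi\prec0.\tag{3}$$
Without input and state constraints, the SDP of [1] is
$$V(x)=\inf\{\|x\|_P^2:(P,F)\text{ is feasible}\}.$$
This form follows from the Schur complements in the proof of [1, Theorem 1], with $P=\gamma H^{-1}$, $F=LH^{-1}$, and the multipliers divided by $\gamma$.

Multiplying (3) by $[I\ \Theta]$ and its transpose, and taking Schur complements, gives
$$0\prec P\prec cI,\qquad E_F^\top\Theta^\top\hat P\,\Theta E_F\prec W\quad\text{for all }\Theta\in\mathcal C.\tag{4}$$
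For exact multipliers, (4) also implies (3). Indeed, if $D$ is the block-diagonal matrix in (3), then $\Pi=-D-\delta I$ is valid for small $\delta>0$.

## 3 The Receding-Horizon Control Law

In this section, $\mathcal K$ is fixed and a feasible pair is assumed to exist.

### 3.1 Reformulation as a Bellman Equation

We replace the singular matrix $E_FW^{-1}E_F^\top$ in (3) by a free matrix $M$. Its inverse bounds the cost that follows a state-input pair. For $M\succeq0$, define
$$X(M)=E_0^\top\big[S^{-1}-S^{-1}(S^{-1}+M)^{-1}S^{-1}\big]E_0,\qquad \Psi(M)=\operatorname{diag}\big(c^{-1}I-X(M),\,M\big).$$
Matrix inversion is convex in the semidefinite order, so $\Psi$ is convex. Also, $X(M)\preceq Q^{-1}$. For $M\succ0$, the bracket equals $(S+M^{-1})^{-1}$, and hence
$$\|x\|^2_{X(M)^{-1}}=\min_u\|(x,u)\|^2_{S+M^{-1}}.\tag{5}$$
Let
$$\mathfrak M=\{M\succ0:\Psi(M)+\Pi\prec0\text{ for some }\Pi\in\mathcal K\},\qquad \mathcal W(z)=\inf_{M\in\mathfrak M}\|z\|^2_{M^{-1}}.$$

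**Lemma 1.** The function $\mathcal W$ is finite and convex, and
$$V(x)=\min_u\{l(x,u)+\mathcal W(x,u)\}.\tag{6}$$
Every feasible pair satisfies $l(E_Fx)+\mathcal W(E_Fx)\le\|x\|_P^2$ for all $x$.

*Proof.* For $M,W\succ0$, the Schur complement gives
$$M\succeq E_FW^{-1}E_F^\top\iff E_F^\top M^{-1}E_F\preceq W.\tag{7}$$
Together with (5), this yields
$$M\succeq E_FW^{-1}E_F^\top\ \Longrightarrow\ X(M)\succeq(W+E_F^\top SE_F)^{-1}.\tag{8}$$
By continuity, (8) also holds for singular $M$.

Let $(P,F)$ be feasible and put $M=E_FW^{-1}E_F^\top+\delta I$. By (8), $X(M)\succeq P^{-1}$. Since (3) is strict, $M\in\mathfrak M$ for small $\delta>0$. Thus $\mathcal W$ is finite, and (7) proves the last claim of the lemma.

Conversely, let $M\in\mathfrak M$. Put $P=X(M)^{-1}$, and let $Fx$ be the minimizer in (5). Then $W=E_F^\top M^{-1}E_F\succ0$, and (7) shows that $(P,F)$ is feasible. Hence $V(x)\le l(x,u)+\|(x,u)\|^2_{M^{-1}}$ for all $u$. The two directions prove (6) with an infimum.

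The set $\mathfrak M$ is convex, and $z^\top M^{-1}z$ is jointly convex in $(z,M)$. Therefore $\mathcal W$ is convex. The infimum over $u$ is attained because $R\succ0$. ∎

We denote the unique minimizer in (6) by $\kappa(x)$. It satisfies $\kappa(\lambda x)=\lambda\kappa(x)$ for all real $\lambda$.

### 3.2 Regularity Guarantees

The inequalities (3) are strict, so the SDP need not attain its infimum. Statement i) below shows that every minimizing sequence nevertheless yields the input $\kappa(x)$.

**Theorem 1.** Suppose a feasible pair exists. Then, for all $x,x'\in\mathbb R^n$:

i) every feasible pair satisfies $\|Fx-\kappa(x)\|_R^2\le\|x\|_P^2-V(x)$;

ii) the control law satisfies
$$\|\kappa(x)-\kappa(x')\|_R^2+\|x-x'\|_Q^2\le c\|x-x'\|^2;\tag{9}$$

iii) if $\tilde V,\tilde\kappa$ belong to a larger multiplier cone $\tilde{\mathcal K}\supseteq\mathcal K$, then
$$\|\kappa(x)-\tilde\kappa(x)\|_R^2\le V(x)-\tilde V(x);\tag{10}$$

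iv) for $z=(x,\kappa(x))$, all $\Theta\in\mathcal C$ and all $\omega\in\mathbb R^n$,
$$V(\Theta z+\omega)\le V(x)-l(z)+c\|\omega\|^2.\tag{11}$$

*Proof.* Convexity of $\mathcal W$ and optimality of $\kappa(x)$ give
$$l(x,u)+\mathcal W(x,u)\ge V(x)+\|u-\kappa(x)\|_R^2.\tag{12}$$
Setting $u=Fx$ and using Lemma 1 proves i). A larger cone gives $\tilde{\mathcal W}\le\mathcal W$. Applying (12) for that cone at $u=\kappa(x)$ proves iii).

For ii), note that $V$ is convex by (6). The function $c\|x\|^2-V(x)$ is also convex, being a supremum of the convex functions $\|x\|^2_{cI-P}$. The sum of these two functions is differentiable, so both are differentiable. Monotonicity of the gradient of the second one gives
$$(\nabla V(x)-\nabla V(x'))^\top(x-x')\le2c\|x-x'\|^2.$$
By (6), the vector $(\nabla V(x),0)$ is a subgradient of $l+\mathcal W$ at $z=(x,\kappa(x))$. The same holds at $z'=(x',\kappa(x'))$. Monotonicity of $\partial\mathcal W$ now gives
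$$(\nabla V(x)-\nabla V(x'))^\top(x-x')\ge2\,l(z-z').$$
These two inequalities prove (9).

For iv), (4) implies that every feasible pair satisfies
$$V(\Theta E_Fx+\omega)\le\|\Theta E_Fx+\omega\|_P^2\le\|x\|_P^2-l(E_Fx)+c\|\omega\|^2.$$
We pass to the limit along a minimizing sequence and use i). ∎

**Remark 1.** Each single feasible gain satisfies $Q+F^\top RF\prec cI$. By (9), re-optimizing at every state preserves this bound on the slope, regardless of the data.

The constant $c$ cannot be reduced in general. Take the known scalar plant $x^+=ax+u$ with exact multipliers, $Q=1<c$, and $R=\theta(c-1)/a^2$ for some $\theta\in(0,1)$. The gain $-a$ is feasible, and (4) forces $|a+F|<1$. Thus $Q+RF^2\to1+\theta(c-1)$ as $a\to\infty$.

## 4 Adaptive Data-driven Min-Max MPC

We now fix one of the three multiplier families. Let $V_t,\mathcal W_t,\mathfrak M_t,\kappa_t$ be the objects of Section 3 for the data at time $t$. The adaptive scheme applies $u_t=\kappa_t(x_t)$. This is Algorithm 2 of [1] with inactive constraints and without the switch to a static gain.

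**Assumption 3.** A feasible pair exists at time $t=0$.

### 4.1 Convergence and Identification

We have $V_{t+1}\le V_t\le c\|\cdot\|^2$. Hence (11) gives, as in [1],
$$V_{t+1}(x_{t+1})\le\Big(1-\frac{\lambda_{\min}(Q)}c\Big)V_t(x_t)+\frac c{\lambda_{\min}(G)}.$$
It follows that
$$l(z_t)\le V_t(x_t)\le\bar\gamma:=\max\Big\{V_0(x_0),\frac{c^2}{\lambda_{\min}(Q)\lambda_{\min}(G)}\Big\}.\tag{13}$$

**Remark 2.** In [1], the constraints $\|x\|_{S_x}\le1$ and $\|u\|_{S_u}\le1$ are imposed through $P\succeq\gamma S_x$ and $P\succeq\gamma F^\top S_uF$, where $\gamma$ is the cost bound. Since $P\succ Q+F^\top RF$, these conditions are redundant along the whole closed loop if $\bar\gamma S_x\prec Q$ and $\bar\gamma S_u\prec R$. Our results then apply to the constrained SDP.

**Theorem 2.** Suppose Assumptions 1 and 3 hold.

i) For every admissible noise sequence, $V_t$ decreases to a limit $V_\infty$, and $\kappa_t$ converges uniformly on bounded sets to a law $\kappa_\infty$ satisfying (9). Moreover,
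$$\|\kappa_t(x)-\kappa_\infty(x)\|_R^2\le V_t(x)-V_\infty(x),\qquad \sum_{t=0}^\infty\|\kappa_{t+1}(x)-\kappa_t(x)\|_R^2\le V_0(x)-V_\infty(x).$$

ii) If Assumption 2 also holds, then almost surely every $\Theta\in\mathcal C_\infty$ agrees with $\Theta_s$ on
$$\mathcal S=\operatorname{span}\{(x,\kappa_\infty(x)):x\in\mathbb R^n\}.$$
Thus $\mathcal C_\infty=\{\Theta_s\}$, or $q^\top\kappa_\infty$ is linear for some nonzero $q\in\mathbb R^m$. For $m=1$, the plant is identified or the limit law is linear.

*Proof.* **Part I:** The sequence $V_t(x)$ is nonincreasing and nonnegative. By (10), $\kappa_t(x)$ is a Cauchy sequence and the two estimates hold. The common Lipschitz bound (9) makes the convergence uniform on bounded sets. The function $V_\infty$ is finite and convex, hence continuous. Therefore (11) with $\Theta=\Theta_s$ carries over to $V_\infty$ and $\kappa_\infty$.

**Part II:** Let $\mathcal L$ be the set of accumulation points of $(z_t)$. It is closed, it is nonempty by (13), and it lies on the graph of $\kappa_\infty$.

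Take open balls $\mathcal B\subset\mathbb R^{n+m}$ and $\mathcal B'\subset\mathbb R^n$ with rational centers and radii, where $\mathcal B'$ meets $\Omega$. Whenever $z_t\in\mathcal B$, the event $\omega_t\in\mathcal B'$ has a fixed positive conditional probability. We apply Lévy's lemma to these countably many pairs. Almost surely,
$$\text{every point of }\mathcal L\times\Omega\text{ is an accumulation point of }(z_t,\omega_t).\tag{14}$$

By (1) and (14), if $\zeta\in\mathcal L$ and $\omega\in\Omega$, then the point of the graph of $\kappa_\infty$ over $\Theta_s\zeta+\omega$ lies in $\mathcal L$. We iterate this with $\omega=0$. By (11), the resulting stage costs are summable, so $0\in\mathcal L$. One more application shows that $\mathcal L$ contains the graph of $\kappa_\infty$ over $\Omega$. By homogeneity, $\mathcal L$ spans $\mathcal S$.

Now let $\Theta_s+\Delta\in\mathcal C_\infty$, $\zeta\in\mathcal L$ and $\|\omega\|_G=1$. By (14), $\|\pm\omega-\Delta\zeta\|_G\le1$. Adding the squares gives $\Delta\zeta=0$.

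Finally, if $\mathcal S\ne\mathbb R^{n+m}$, some nonzero $(k,q)$ satisfies $k^\top x+q^\top\kappa_\infty(x)=0$ for all $x$. Necessarily $q\ne0$. ∎

**Remark 3.** Theorem 2 addresses the question in [1] of when online data reduce the uncertainty. Under Assumption 2, uncertainty can survive only in input directions along which the limit law is linear. Section 5 shows that both alternatives occur for the original multipliers.

### 4.2 The Limit for Tightened Multipliers

If the SDP fully exploits what has been identified, a nonlinear law cannot persist. It would identify a subspace on which a linear law does at least as well.

**Theorem 3.** Suppose Assumptions 1–3 hold and the tightened or exact multipliers are used. Then, almost surely, $\kappa_\infty(x)=Kx$ for some matrix $K$, and
$$V_\infty(x)=\sup_{N\ge1,\ w_k\in\mathbb R^n}\ \sum_{k=0}^{N-1}\big(l(E_K\bar x_k)-c\|w_k\|^2\big),\tag{15}$$
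where $\bar x_0=x$ and $\bar x_{k+1}=(A_s+B_sK)\bar x_k+w_k$.

*Proof.* Part I constructs a quadratic lower bound on $V_\infty$. Part II constructs multipliers, and Part III uses them to attain this bound. We work on the event (14).

**Part I:** Put $P_0=0$ and
$$\|x\|^2_{P_{j+1}}=\min_{z=(x,u)\in\mathcal S}\big\{l(z)+\|\Theta_sz\|^2_{\hat P_j}\big\}.\tag{16}$$
Inserting $u=\kappa_\infty(x)$ and using (11) shows inductively that $\|x\|_{P_j}^2\le V_\infty(x)$. In particular, all $P_j$ are bounded by one feasible matrix $P\prec cI$ from time zero, so the recursion is well defined.

The recursion is monotone, and hence $P_j$ increases to a fixed point $\bar P$. The corresponding minimizer is linear, say $u=Kx$. With $A_K=\Theta_sE_K$, we obtain
$$\operatorname{im}E_K\subseteq\mathcal S,\qquad \bar P=E_K^\top SE_K+\bar W,\qquad \bar W=A_K^\top\hat{\bar P}A_K,\qquad \|x\|_{\bar P}^2\le V_\infty(x).\tag{17}$$

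**Part II:** Let $\bar{\mathcal K}$ be the closure of the union of the multiplier cones, and let $\Gamma=[\Theta_s^\top\ \ {-I}]^\top$. Then $\xi_i=\Gamma z_i+(\omega_i,0)$. We claim that
$$-\Gamma\zeta\zeta^\top\Gamma^\top\in\bar{\mathcal K}\quad\text{for all }\zeta\in\mathcal L.\tag{18}$$

Fix $\omega$ with $\|\omega\|_G=1$. By (14), there are online samples approaching $(\zeta,\omega)$ and $(\zeta,-\omega)$. In (2), give weight one to one sample of each kind and weight $\delta>0$ to every offline sample. Choose $Y=2\omega\omega^\top-\delta I$. As the samples approach their limits,
$$U\to2\Gamma\zeta\zeta^\top\Gamma^\top+\delta\Big(\operatorname{diag}(I,0)+\sum_{\text{offline}}\xi_i\xi_i^\top\Big).$$
This limit is positive definite because the offline regressors span $\mathbb R^{n+m}$. The choice is therefore admissible for sufficiently close samples. The coefficient of $\bar G$ in (2) is $O(\delta)$. Letting $\delta\to0$ proves (18).

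**Part III:** By Assumption 3, there are $M^0\in\mathfrak M_0$, an offline multiplier $\Pi^0$ and $\mu>0$ with $\Psi(M^0)+\Pi^0\preceq-\mu I$. For $\theta\in(0,1)$ and $\delta>0$, put
$$M=E_K(\bar W+\delta I)^{-1}E_K^\top,\qquad M_\theta=(1-\theta)M+\theta M^0\succ0.$$
Convexity gives
$$\Psi(M_\theta)+\theta\Pi^0\preceq(1-\theta)\Psi(M)-\theta\mu I.\tag{19}$$

Choose a basis $\zeta_1,\dots,\zeta_r\in\mathcal L$ of $\mathcal S$, and consider $\eta=(y,v)$ orthogonal to all $\Gamma\zeta_j$. Then $E_K^\top v=A_K^\top y$. By (17), $A_K(\bar W+\delta I)^{-1}A_K^\top\preceq\bar P^{-1}-c^{-1}I$, and by (8), $X(M)\succeq(\bar P+\delta I)^{-1}$. Hence
$$\eta^\top\Psi(M)\eta\le y^\top\big(\bar P^{-1}-(\bar P+\delta I)^{-1}\big)y.$$
If $\delta$ is small relative to $\theta$, the right-hand side of (19) is thus negative definite on this subspace. By Finsler's lemma and (18), $\Psi(M_\theta)+\Pi\prec0$ for some $\Pi\in\bar{\mathcal K}$. Strictness gives $M_\theta\in\mathfrak M_t$ for all large $t$.

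For these $t$, (7) and (12) yield
$$V_t(x)+\|Kx-\kappa_t(x)\|_R^2\le l(E_Kx)+(1-\theta)^{-1}\|x\|^2_{\bar W+\delta I}.$$
We let $t\to\infty$, then $\delta\to0$, then $\theta\to0$. The right-hand side tends to $\|x\|_{\bar P}^2\le V_\infty(x)$. Therefore $\kappa_\infty(x)=Kx$ and $V_\infty(x)=\|x\|_{\bar P}^2$.

For fixed $N$, the supremum in (15) is generated by (16) with $u$ fixed to $Kx$. By induction, it lies between $\|x\|_{P_N}^2$ and $\|x\|_{\bar P}^2$. This proves (15). ∎

**Remark 4.** In the limit, re-solving at each state brings no benefit, and the cost bound is the exact worst-case cost of $K$ on the true plant. This is a min-max counterpart of the closed-loop identification property in [10]. It does not imply that $K$ is optimal.

### 4.3 Self-Tuning for Scalar Systems

We now determine when the limit is optimal in a local scalar setting. Let $n=m=1$, $\Omega=[-\epsilon,\epsilon]$ and $\Theta_s=(a_s,b_s)$ with $a_s,b_s>0$. We treat models $\Theta=(a,b)$ as points of the plane and write $\kappa_t(x)=F_tx$.

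For a known model, the Riccati map is
$$\mathcal R_\Theta(P)=\min_F\{Q+RF^2+\hat P(a+bF)^2\}=Q+\frac{a^2P}{1+(b^2/R-1/c)P},\qquad 0\le P<c.$$
By Assumption 3 and (4), $P-\mathcal R_{\Theta_s}(P)$ changes sign on $(0,c)$. After multiplication by the positive denominator, it is a polynomial of degree at most two. Its smallest positive root is therefore simple.

Near $\Theta_s$, this root $p(\Theta)$ and the minimizing gain $f(\Theta)$ are thus smooth, and $\mathcal R_\Theta'(p)<1$. The model-based optimal gain is $F_s=f(\Theta_s)$. The optimal closed-loop pole $\rho=a+bf=aR/(R+\hat pb^2)$ is positive. Differentiating $p=\mathcal R_\Theta(p)$ and $Rf+\hat pb\rho=0$ gives
$$\nabla p=\frac{2\hat p\rho}{1-\mathcal R'_\Theta(p)}\,(1,f),\qquad \langle\nabla f,(-f,1)\rangle=-\frac{\hat p\rho}{R+\hat pb^2}<0.\tag{20}$$

By the implicit function theorem, each level set $\{f=F\}$ near $\Theta_s$ is a curve
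$$\Theta(F,e)=\Theta_s+e\,(1,0)+\beta(F,e)\,(-F,1).\tag{21}$$
We call $e=\langle(1,F),\Theta-\Theta_s\rangle$ the *height*. It is the error in the closed-loop pole. The model $\Theta(F,0)$ is self-confirming: it has the true closed-loop pole under $F$, and $F$ is optimal for it.

**Theorem 4.** In this setting, suppose Assumptions 1 and 3 hold, exact multipliers are used, and the online noise is i.i.d. uniform on $\Omega$. For every $\varphi>0$ there is $\delta>0$, independent of the data, with the following property. Suppose that $\mathcal C_0$ lies within distance $\delta$ of $\Theta_s$, and that every nonzero offline regressor makes an angle of at least $\varphi$ with the line spanned by $\nabla f(\Theta_s)$.

i) If $\Theta(F_0,0)\in\mathcal C_0$, then $F_t=F_0$ for all $t$ and all admissible noise sequences.

ii) If $\Theta(F_0,0)\notin\mathcal C_0$, then almost surely $\mathcal C_\infty=\{\Theta_s\}$ and $F_t\to F_s$.

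In particular, almost surely, a gain that changes once converges to the optimal gain.

*Proof.* Part I describes the worst-case model, and Part II proves i). Part III shows that a gain which has moved keeps moving. Part IV shows that these moves identify the plant. All points used below lie in a small convex neighborhood of $\Theta_s$, provided $\delta$ is small enough.

**Part I:** Call $\Theta\in\mathcal C_t$ a *worst-case model* if it maximizes $\langle(1,F),\cdot\rangle$ over $\mathcal C_t$ for $F=f(\Theta)$. By (20), a maximizer of $p$ over $\mathcal C_t$ has this property.

For a worst-case model, all poles $a+bF$ on $\mathcal C_t$ are positive. Thus $(P,F)$ satisfies (4) for $P$ slightly above $p(\Theta)$, while every feasible $P$ exceeds $p(\Theta)$. Theorem 1 i) gives $F_t=f(\Theta)$. Hence the worst-case model is unique and equals
$$\Theta_t=\Theta(F_t,e_t),\qquad e_t=\max_{\Theta\in\mathcal C_t}\langle(1,F_t),\Theta-\Theta_s\rangle.$$
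By Theorem 2 and compactness, $e_t\to0$ almost surely.

An online sample with $x_t\ne0$ imposes
$$-e_t^-\le\langle(1,F_t),\Theta-\Theta_s\rangle\le e_t^+,\qquad e_t^\pm=\frac{\epsilon\pm\omega_t\operatorname{sgn}x_t}{|x_t|}.\tag{22}$$
The worst-case model changes exactly when $e_t^+<e_t$. We call this event a *cut*.

The polygon $\mathcal C_t$ is an intersection of half-planes $\langle g,\Theta\rangle\le h$ with $g=\pm z_i\neq0$. All these normals are uniformly separated in angle from $\pm\nabla f(\Theta_s)$. For offline samples this is assumed, and for online samples it follows from (20). Since $\partial_e\Theta$ is orthogonal to $\nabla f$, there are $L,\mu_0>0$ such that, throughout the neighborhood,
$$|\partial_e\beta|\le L,\qquad |\langle g,\partial_e\Theta\rangle|\ge\mu_0\|g\|.\tag{23}$$
For each $g$, the sign of $\langle g,\partial_e\Theta\rangle$ is constant. We call the constraint *blocking* if this sign is negative. We also choose $\delta$ such that $L|f(\Theta)-f(\Theta')|<1$ on $\mathcal C_0$.

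**Part II:** Suppose $\Theta(F_0,0)\in\mathcal C_0$. By (23), each constraint is monotone along the level curve. Therefore the whole arc $\{\Theta(F_0,e):0\le e\le e_0\}$ lies in $\mathcal C_0$. Samples taken with gain $F_0$ only remove an upper part of this arc. The top point of the remaining arc is a worst-case model. By induction, $F_t=F_0$ for all $t$.

**Part III:** Suppose $\Theta(F_0,0)\notin\mathcal C_0$. Since $e_t\to0$ and $\mathcal C_0$ is closed, the gain almost surely changes at some time.

Consider a cut at time $t$, and write $F=F_t$ and $\bar\Theta=\Theta(F,e_t^+)$. If $\bar\Theta\in\mathcal C_t$, it is the new worst-case model and the gain does not change. Otherwise, let $\Theta'$ be the point closest to $\bar\Theta$ on the nonempty segment
$$\{\Theta\in\mathcal C_t:\langle(1,F),\Theta-\Theta_s\rangle=e_t^+\}.$$
Some constraint, with normal $g$, is active at $\Theta'$ and violated at $\bar\Theta$. It is blocking, because the higher point $\Theta_t$ of the same level curve satisfies it.

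We show that $\Theta'$ is the new worst-case model. Write
$$g=\alpha(1,F)+\nu(0,1),\qquad \bar\Theta-\Theta'=\lambda(-F,1),\qquad F'=f(\Theta').$$
Then $\lambda\nu>0$. By (20), $F'-F$ has the sign of $\lambda$, so $\theta:=(F'-F)/\nu>0$. The blocking property reads $\alpha+\nu\,\partial_e\beta<0$, and hence $\alpha\theta<L|F'-F|<1$. Therefore
$$(1,F')=(1-\alpha\theta)(1,F)+\theta g\tag{24}$$
has positive coefficients. The point $\Theta'$ maximizes both functionals on the right over $\mathcal C_{t+1}$. Thus $\Theta_{t+1}=\Theta'$ and $F_{t+1}=F'\ne F$. Equation (24) also gives $e_{t+1}\ge(1-\alpha\theta)e_t^+$, which is positive almost surely.

After a change of gain, a blocking constraint is thus active at the worst-case model. At the next cut, (23) shows that $\bar\Theta$ violates it by at least $\mu_0\|g\|(e_t-e_t^+)$. The preceding argument applies again, now with $\|\bar\Theta-\Theta'\|\ge\mu_0(e_t-e_t^+)$. By (20) and induction, there is a constant $\mu_1>0$ such that every cut after the first change of gain satisfies
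$$|F_{t+1}-F_t|\ge\mu_1(e_t-e_t^+).\tag{25}$$

**Part IV:** Divide the time after the first change into *epochs*, each ending with a cut. Within an epoch, the gain $F$ and the height $e>0$ are constant. Since $e_t\to0$, almost surely every epoch ends.

Fix $\eta\in(0,1/2)$. Call an epoch *good* if it contains a sample with $e_t^-<\eta e$ and its final cut has $e_t^+<\eta e$.

Let $\bar x$ be the deterministic bound on $|x_t|$ given by (13). All sufficiently late epochs have $e\le\epsilon/\bar x$. In such an epoch, the events $\{e_t^+<e\}$ and $\{e_t^-<\eta e\}$ are disjoint by (22). Their conditional probabilities are $\pi_t$ and $\eta\pi_t$, where $\pi_t=e|x_t|/(2\epsilon)$. The second event therefore occurs first with probability $\eta/(1+\eta)$. Given a cut, $e_t^+<\eta e$ has probability $\eta$.

Hence such an epoch is good with conditional probability $\eta^2/(1+\eta)$, however small $e$ is. By Lévy's lemma, two consecutive good epochs occur almost surely.

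Let their gains be $F,F'$ and their heights be $e,e'$. By (25), $e\le2|F'-F|/\mu_1$. After the first epoch, all remaining models have height at most $\eta e$ for the gain $F$, so $e'\le\eta e+\delta|F'-F|$. Thus $e+e'\le C|F'-F|$, where $C$ is independent of $\eta$.

Every $\Theta=(a,b)\in\mathcal C_\infty$ satisfies
$$|\langle(1,F),\Theta-\Theta_s\rangle|\le\eta e,\qquad |\langle(1,F'),\Theta-\Theta_s\rangle|\le\eta e'.$$
Subtracting gives $|b-b_s|\le C\eta$. Letting $\eta\to0$ along a sequence yields $b=b_s$, and Theorem 2 ii) then yields $a=a_s$. Finally, $F_t=f(\Theta_t)\to F_s$. ∎

**Remark 5.** Both cases occur. Take two noise-free offline samples with regressors $r(1,K_1)$ and $r(1,K_2)$. Here $K_1<K_2$ are fixed gains close to $F_s$, and $r$ is large. Put $h=\epsilon/r$. Both functionals $\langle(1,K_i),\cdot\rangle$ have derivatives in $(0,2)$ along the curves (21).

- If $K_1<F_s<K_2$, the worst-case model is $(a_s+h,b_s)$, with height $h$. Descending to height zero lowers each functional by less than $2h$, so case i) applies. The frozen gain differs from $F_s$, because $|f|=ab\hat p/(R+\hat pb^2)$ increases with $a$.
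- If $F_s<K_1<K_2$, the worst-case model is the vertex at which the first functional is maximal and the second is minimal. Every descent leaves $\mathcal C_0$, so case ii) applies.

In this family, experiments that bracket the optimal gain prevent the scheme from finding it. Experiments that both lie above it lead to the optimal gain with probability one.

## 5 Examples

The following examples use the original multipliers of [1] and are verified analytically. They realize the two alternatives of Theorem 2.

### 5.1 A Frozen Suboptimal Gain

Let $n=m=1$, $a_s=b_s=G=Q=1$, $R=3/2$ and $c=6$. Then $p(\Theta_s)=2$ and $F_s=-2/3$. We use the offline samples
$$(x,u,x^+)=(100,-50,50)\quad\text{and}\quad(0,1,1).$$
We claim that $F_t=K:=-1/2$ for all $t$ and all admissible noise sequences.

Evaluate (3) on vectors $(y,v_a,v_b)$, and put $v=v_a+Kv_b$. Samples taken with gain $K$ give quadratic forms in $(y,v)$ only. The first sample gives $q_1=y^2-(50y-100v)^2$, and the second gives $q_2=v_b(2y-v_b)$.

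Write $W_K=P-11/8$ and suppose it is positive. The pair $(P,K)$ is feasible if
$$(1/6-1/P)y^2+v^2/W_K+q(y,v)<0\quad\text{for all }(y,v)\ne0,\tag{26}$$
where $q$ is a nonnegative combination of the forms of samples with gain $K$. Indeed, adding a small multiple of $q_2$ makes the form negative definite in $(y,v,v_b)$. For $P=3$, (26) follows from the S-lemma and $0.51^2/W_K<1/6$. Hence Assumption 3 holds.

Suppose all online samples so far have gain $K$, and let $(P,F)$ be feasible. Then $P>2$, so $\lambda:=-RK/W_K\in(0,6/5)$. Substitute $v_b=\lambda v$ in (3). With $D=F-K$, we have $v_a+Fv_b=(1+\lambda D)v$ and
$$0<W=W_K(1+2\lambda D)-RD^2\le W_K(1+\lambda D)^2.$$
Moreover, $q_2=\lambda v(2y-\lambda v)$ is nonnegative wherever $q_1\ge0$. By the S-lemma, it dominates a nonnegative multiple of $q_1$. Thus (26) holds, and $(P,K)$ is feasible with the same $P$. Theorem 1 i) gives $F_t=K$, and induction proves the claim.

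Every model $((1+b)/2,b)$ with $b\in[0,2]$ remains consistent forever. Under Assumption 2, Theorem 3 gives
$$V_\infty(x)=\frac{47-\sqrt{97}}{16}\,x^2\approx2.32\,x^2,$$
whereas the optimal value is $2x^2$.

### 5.2 A Nonlinear Limit that Identifies the Plant

Let $n=2$, $m=1$, $\Theta_s=0$, $G=Q=I$, $c=2$ and $\|x_0\|\le1$. Put $r=100$ and $R=1/(2r^2)$. Choose unit vectors $s_1,s_2,s_3\in\mathbb R^2$ with sum zero. The offline samples are $z_j=r(s_j,1)$ with $x_j^+=0$.

We first derive upper bounds. Let $M=\sum_j\tau_jz_jz_j^\top$ with $\tau=(0.4,0.04,0.04)$. Since $(x,0)=\frac23\sum_j(s_j^\top x)(s_j,1)$, equation (5) gives $X(M)^{-1}\preceq(1+17/r^2)I$. The multiplier $1.01\sum_j\tau_jN_j$ then shows that $M\in\mathfrak M_0$. For all $t$, we obtain
$$\mathcal W_t(s_1,1)\le2.5/r^2,\qquad V_t(x)\le(1+17/r^2)\|x\|^2.$$
Since $\|x_t\|\le1$, the second bound gives $|u_t|<6$.

For a lower bound, put $v=(\frac43s_1,-\frac13)$ and $Z=\operatorname{diag}(I/2,\,vv^\top/r^2)$. Offline samples satisfy $|v^\top z_j|=r$, and online samples satisfy $|v^\top z_t|<4$. Thus every sample satisfies
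$$\operatorname{tr}(ZN_i)=1-\tfrac12\|x_i^+\|^2-(v^\top z_i)^2/r^2\ge0.$$
Every $M\in\mathfrak M_t$ therefore has $\operatorname{tr}(Z\Psi(M))<0$. Since $X(M)\preceq I$, this gives $v^\top Mv<r^2/2$. By the Cauchy–Schwarz inequality,
$$\mathcal W_t(s_1,u)\ge\frac{2(4-u)^2}{9r^2}.$$
For $u\le1/4$, this is at least $3.125/r^2$, which exceeds $R+\mathcal W_t(s_1,1)$. Hence $\kappa_t(s_1)>1/4$, and the same argument applies to $s_2$ and $s_3$.

Since $s_1+s_2+s_3=0$, the limit law is nonlinear. Under Assumption 2, Theorem 2 gives $\mathcal C_\infty=\{\Theta_s\}$ almost surely. The scheme identifies the plant without probing, yet its law never approaches the optimal law $u=0$. Thus Theorem 3 fails for the original multipliers when $n=2$.

## 6 Conclusion

For inactive constraints, we showed that data-driven min-max MPC satisfies a convex Bellman equation. This yields a unique Lipschitz control law that converges under adaptation. Under i.i.d. noise with full support, the limit is linear in every input direction that remains uncertain, and it is linear altogether for tightened multipliers. For scalar plants with exact multipliers and uniform noise, we gave a local criterion separating a frozen gain from self-tuning without probing.

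We have not obtained convergence rates or regularity results for active constraints. A self-tuning criterion for higher-dimensional plants, or for the original multipliers, also remains open.
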